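\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xo}{\mathcal{X}^{\circ}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eq}{x^{\ast}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\hess}{Hess}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Hessian Game Dynamics with Unbounded Potentials}
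\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mertikopoulos and Sandholm proved that Hessian game dynamics converge in strictly contractive games, and that evolutionarily stable states are asymptotically stable, provided that the potential of the metric is finite on the boundary of the simplex.
We replace finiteness by a weaker geometric condition on Bregman balls.
The condition holds for their potentials, for separable and nested potentials with any rate of blow-up, for all self-concordant barriers, and for all steep potentials whose dynamics consist of pairwise switches.
Our stability estimate needs no nondegeneracy of the equilibrium and is uniform over large classes of dynamics.
We also show that finiteness cannot simply be dropped.
With three strategies, the equilibrium of a strictly contractive game can be unstable, and with four, every interior solution can fail to converge.
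Both numbers of strategies are minimal.
\end{abstract}

\maketitle

\section{Introduction}

Evolutionary stability is a property of payoffs: it says that a state outperforms each nearby state when the population is at the latter.
To turn this property into a prediction about behavior, one must specify how the population responds to payoffs, and the prediction is more credible the less it depends on that choice.

\citet{MS18} obtained such a prediction for \emph{Hessian game dynamics}, in which motion is priced by the Hessian of a convex function $h$, called the \emph{potential} of the metric.
Their main theorem shows that the equilibrium of a strictly contractive game attracts all interior solutions, and its local version shows that every evolutionarily stable state (ESS) is asymptotically stable.
The proof uses the Bregman divergence from the equilibrium as a Lyapunov function.
It therefore does not apply when $h$ is infinite at a boundary equilibrium, as happens under the log-barrier dynamics whenever some strategy is unused in equilibrium.

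In this paper we extend the theorem to unbounded potentials.
We call a potential \emph{quasi-polyhedral} if its Bregman balls can be enclosed in polytopes with finitely many facet directions, at the price of a bounded factor in the radius.
Section~\ref{sec:qp} shows that this class contains the potentials of \citet{MS18} along with many unbounded ones.
Examples include all self-concordant barriers and the potentials of random utility models with heavy-tailed shocks.

Our main result, Theorem~\ref{thm:main}, establishes local stability and global convergence for every quasi-polyhedral potential.
It strengthens the original theorem in two further ways.
First, it covers polytopes of equilibria.
Second, one neighborhood of an ESS serves for whole classes of dynamics at once, for instance for all separable potentials.
The proof does not use a Lyapunov function.
It shows that an escaping solution must use up a new direction at each of many successive scales, and that only finitely many directions are available.

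Section~\ref{sec:limits} shows that some condition on $h$ is needed.
We give an explicit three-strategy example in which the metric is extendable, as \citet{MS18} require, but the equilibrium of a strictly contractive game is unstable.
We then construct a four-strategy example, with an analytic and strongly convex potential, in which no interior solution converges.

\subsubsection*{Related work}

The divergence argument goes back to \citet{HSS79} for the replicator dynamics and to \citet{Har11} for separable metrics; interior states under general metrics were studied by \citet{HS90}.
In learning theory the same argument is used with a finite regularizer and a ``reciprocity'' condition \citep{MZ19}.
\citet{Pau23} showed that, for a Legendre function that is continuous on a compact convex domain, this condition holds exactly when the domain is a polytope.
Our condition is in a similar spirit, but it concerns the Bregman balls rather than the domain.
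The escape along a curve tangent to the boundary in Section~\ref{sec:three} resembles his example on the disc.

For convex minimization, unbounded potentials are handled by combining the monotonicity of the objective with a comparison to nearby interior points \citep{ABB04}; see \citet{DMT26} for tight rates with logarithmic barriers.
Contractive games generally have no such monotone objective.
Nonconvergent trajectories were constructed by \citet{BP22} and \citet{LW26}, but for problems with a continuum of solutions.
In our examples the equilibrium is unique.
The closest earlier statement is a remark of \citet{MS18} on separable potentials, which we discuss in Section~\ref{sec:antecedents}.

\section{Population games and Hessian dynamics}

\subsection*{Notation}

There are $n\geq2$ strategies.
We write $\X$ for the simplex in $\R^n$, $\Xo$ for its relative interior, $e_\alpha$ for its vertices, and $Z=\{z\in\R^n:\sum_\alpha z_\alpha=0\}$.
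Inner products and norms are Euclidean.
The support function of a bounded set $P$ is $\sigma_P(y)=\sup_{x\in P}\ip{y}{x}$.

\subsection{Population games}

A \emph{game} is a Lipschitz map $v\colon\X\to\R^n$.
Adding a common amount to all payoffs affects nothing below, so we identify $v(x)$ with its orthogonal projection on $Z$.
We fix $V>0$ with $\norm{v}\leq V$.

The game is \emph{contractive} if $\ip{v(x)-v(x')}{x-x'}\leq0$ for all $x,x'$, and \emph{strictly contractive} if equality forces $x=x'$.
A nonempty polytope $S\subsetneq\X$ is \emph{evolutionarily stable} \citep[cf.][]{Tho85} if it has a neighborhood $U$ in $\X$ such that
\begin{equation}
\label{eq:ES}
\tag{ES}
\ip{v(x)}{p-x}>0\qquad\text{for all $p\in S$ and $x\in U\setminus S$.}
\end{equation}
It is \emph{globally} evolutionarily stable if one can take $U=\X$.
When $S=\{\eq\}$, these are the definitions of an ESS and of a global ESS.

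\begin{example}
\label{ex:contractive}
Let $v(x)=B^{\top}f(Bx)$, where $B$ is a matrix that does not vanish on $Z$, and $\ip{f(a)-f(a')}{a-a'}<0$ for $a\neq a'$.
Let $\eq$ be a Nash equilibrium and put $S=\{x\in\X:Bx=B\eq\}$.
For $p\in S$ and $x\notin S$,
\[
\ip{v(x)}{p-x}=\ip{f(Bx)}{B\eq-Bx}>\ip{v(\eq)}{\eq-x}\geq0,
\]
so $S$ is globally evolutionarily stable.
This covers congestion games with strictly increasing costs.
With $B=I$, it shows that the equilibrium of a strictly contractive game is a global ESS.
\end{example}

\subsection{Hessian dynamics}

A \emph{potential} is a $C^2$ function $h\colon\Xo\to\R$ whose Hessian is positive definite on $Z$.
It need not be bounded.
We write $\nabla h(x)\in Z$ for its gradient and $M(x)$ for the inverse of its Hessian on $Z$, extended by zero on $Z^{\perp}$.
The associated \emph{Hessian dynamics} are
\begin{equation}
\label{eq:HD}
\tag{HD}
\dot x=M(x)v(x),\qquad\text{or equivalently}\qquad\frac{d}{dt}\nabla h(x)=v(x).
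\end{equation}
An \emph{interior solution} is a solution $x\colon[0,\infty)\to\Xo$.

The potential is \emph{steep} if $\norm{\nabla h(x)}\to\infty$ at the boundary of $\X$.
In that case $\nabla h$ is a diffeomorphism from $\Xo$ onto $Z$ \citep[Theorem 26.5]{Roc70}, so each interior state is the starting point of exactly one interior solution.

The \emph{Bregman divergence} between two interior states is
\[
D(a,x)=h(a)-h(x)-\ip{\nabla h(x)}{a-x}\geq0.
\]
Differentiating along \eqref{eq:HD} gives the familiar identity
\begin{equation}
\label{eq:identity}
\frac{d}{dt}D(a,x(t))=\ip{v(x(t))}{x(t)-a}.
\end{equation}
The following standard consequence holds for every potential.

\begin{lemma}
\label{lem:return}
Let $p\in\X$, and let $C\subseteq\X$ be a compact set on which $\ip{v(x)}{p-x}>0$.
Then no interior solution lies in $C$ for all large $t$.
\end{lemma}

\begin{proof}
For $a\in\Xo$ close enough to $p$, the function $\ip{v(x)}{a-x}$ has a positive minimum on $C$.
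By \eqref{eq:identity}, such a solution would have $D(a,x(t))\to-\infty$.
\end{proof}

Thus interior solutions always return arbitrarily close to a global ESS.
The question is whether they stay there.

\subsection{Antecedents}
\label{sec:antecedents}

To define continuous dynamics on all of $\X$, \citet{MS18} start from a $C^3$ function $h$ on the positive orthant with $g=\hess h$ positive definite.
They call $g$ \emph{minimal-rank extendable} if $g^{-1}$ has a $C^1$ extension $g^\sharp$ to the closed orthant whose image at each $x$ is $\R^{\supp(x)}$.
The dynamics
\begin{equation}
\label{eq:extended}
\dot x=g^\sharp(x)v(x)-\frac{\mathbf 1^{\top}g^\sharp(x)v(x)}{\mathbf 1^{\top}g^\sharp(x)\mathbf 1}\,g^\sharp(x)\mathbf 1
\end{equation}
are then Lipschitz on $\X$ and agree with \eqref{eq:HD} on $\Xo$.
Their solutions are global and have constant support (Proposition 6.1 there).

If $h$ is also steep, and \emph{finite and continuous on the closed orthant}, their Theorems 7.3(i) and 7.4 state that every ESS is asymptotically stable, and that the equilibrium $\eq$ of a strictly contractive game has basin $\{x:\supp(x)\supseteq\supp(\eq)\}$.\footnote{They also treat discontinuous dynamics, whose potentials are smooth up to the boundary. Unboundedness does not arise in that case, and we do not revisit it.}

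Their Remark 7.1 asserts that finiteness can be dispensed with for separable $h$, by restricting the summation in the divergence to $\supp(\eq)$.
Theorem~\ref{thm:main} confirms the assertion.
The truncated divergence, however, need not be monotone.

\begin{example}
Let $h=-\sum_\alpha\log x_\alpha$ and $v(x)=(-x_1+5x_2,\,-5x_1-x_2,\,0)$.
This game is strictly contractive with equilibrium $e_3$, and the part of the divergence carried by $\supp(e_3)$ is $1/x_3+\log x_3-1$.
The sign of $\dot x_3$ is that of $-x_1^2v_1-x_2^2v_2$, which equals $-x_2^3$ when $x_1=2x_2$.
So the truncated divergence increases at states arbitrarily close to $e_3$.
\end{example}

\section{Quasi-polyhedral potentials}
\label{sec:qp}

\subsection{Definition and basic properties}

For $b\in\Xo$ and $r>0$, consider the \emph{Bregman ball}
\[
\B(b,r)=\{x\in\Xo:D(x,b)\leq r\}.
\]
Given a finite set $\C\subset\R^n$, a \emph{$\C$-polytope} is a nonempty set of the form $\{x\in\X:\ip{c}{x}\leq t_c\text{ for all }c\in\C\}$ with $t_c\in\R$.

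\begin{definition}
\label{def:qp}
A potential is \emph{quasi-polyhedral} if for every $\varepsilon>0$ there are a finite set $\C$ and a constant $K\geq1$ with the following property.
For each ball $\B(b,r)$ of Euclidean diameter at least $\varepsilon$, some $\C$-polytope $P$ satisfies
\begin{equation}
\label{eq:QP}
\tag{QP}
\B(b,r)\subseteq P\cap\Xo\subseteq\B(b,Kr).
\end{equation}
\end{definition}

\begin{proposition}
\label{prop:qp}
A potential $h$ is quasi-polyhedral in each of the following cases.
\begin{enumerate}
\item[(i)] It is bounded and strongly convex.
\item[(ii)] It has the form $\sum_{i=1}^k\theta_i(\ip{c_i}{x})$ with each $\theta_i$ convex and differentiable.
\item[(iii)] It is steep, and $M(x)=\sum_{z\in\mathcal R}\mu_z(x)zz^{\top}$ for a finite set $\mathcal R\subset Z$ and functions $\mu_z\geq0$.
\item[(iv)] It is the sum of two quasi-polyhedral potentials.
\item[(v)] It satisfies $\kappa^{-1}\hess h_0\preceq\hess h\preceq\kappa\hess h_0$ on $Z$, where $\kappa\geq1$ and $h_0$ is quasi-polyhedral.
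\end{enumerate}
In case \textup{(ii)}, the pair $(\C,K)$ depends only on $c_1,\dots,c_k$.
In case \textup{(iii)}, it depends only on $\mathcal R$.
\end{proposition}

\begin{proof}
(i) Let $H=\sup h-\inf h$, $y=\nabla h(b)$ and $\lambda_\alpha=\max_\beta y_\beta-y_\alpha\geq0$.
Then $D(x,b)=h(x)-h(b)+\ip{\lambda}{x-b}$.
Letting $x$ tend to a vertex $e_\alpha$ with $\lambda_\alpha=0$ and using $D\geq0$, we get $\ip{\lambda}{b}\leq H$.
Hence $|D(x,b)-\ip{\lambda}{x}|\leq2H$.
The polytope
\[
P=\{x\in\X:\lambda_\alpha x_\alpha\leq r+2H\text{ for all }\alpha\}
\]
therefore contains $\B(b,r)$, and $D(\cdot,b)\leq n(r+2H)+2H$ on $P\cap\Xo$.
By strong convexity, $r$ is bounded away from zero over balls of diameter at least $\varepsilon$.
This gives \eqref{eq:QP} with $\C=\{e_1,\dots,e_n\}$.

(ii) Here $D(\cdot,b)$ is a sum of $k$ nonnegative convex functions, the $i$th depending only on $\ip{c_i}{x}$.
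Requiring each of them to be at most $r$ defines an intersection of slabs.
So \eqref{eq:QP} holds with $\C=\{\pm c_i\}$ and $K=k$.

(iii) The hyperplanes $z^{\perp}$, $z\in\mathcal R$, divide $Z$ into finitely many closed polyhedral cones.
Let $\C$ consist of finitely many generators for each cone.
If $c$ and $c'$ lie in the same cone, then $\ip{c}{z}\ip{c'}{z}\geq0$ for all $z\in\mathcal R$, so $c^{\top}M(x)c'\geq0$ for all $x$.

For $y\in Z$, put
\[
\Psi(y)=\max_{x\in\Xo}\{\ip{y}{x-b}-D(x,b)\}.
\]
The maximizer $x$ solves $\nabla h(x)=\nabla h(b)+y$, and we have $\hess\Psi(y)=M(x)$ and $\Psi(0)=0$.
Let $P$ be the $\C$-polytope with $t_c=\sigma_{\B(b,r)}(c)$, and let $a\in P\cap\Xo$.
For $c\in\C$ and $\lambda\geq0$,
\begin{equation}
\label{eq:marginal}
\ip{\lambda c}{a-b}\leq\sup_{x\in\B(b,r)}\ip{\lambda c}{x-b}\leq r+\Psi(\lambda c).
\end{equation}

By Carath\'eodory's theorem, $y=\nabla h(a)-\nabla h(b)$ can be written as $\sum_{i=1}^{n-1}\lambda_ic_i$, where $\lambda_i\geq0$ and the $c_i\in\C$ lie in a common cone.
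The map $\lambda\mapsto\Psi(\sum_i\lambda_ic_i)$ vanishes at $0$ and has nonnegative mixed derivatives, so $\Psi(y)\geq\sum_i\Psi(\lambda_ic_i)$.
Summing \eqref{eq:marginal} over $i$ now yields
\[
D(a,b)=\ip{y}{a-b}-\Psi(y)\leq(n-1)r.
\]

(iv) A ball of the sum lies in the ball of each summand with the same center and radius.
Intersect the two enclosing polytopes and add the two constants.

(v) Taylor's formula gives $\kappa^{-1}D_{h_0}\leq D_h\leq\kappa D_{h_0}$.
Use the polytope that encloses the $h_0$-ball of radius $\kappa r$, and replace $K$ by $\kappa^2K$.
\end{proof}

\subsection{Examples}

\begin{example}[Finite potentials]
\label{ex:finite}
Under the hypotheses of \citet{MS18}, both $h$ and $g^\sharp$ are continuous on the compact set $\X$.
So $h$ is bounded and strongly convex on $\Xo$, and case (i) applies.
\end{example}

\begin{example}[Separable and nested potentials]
Case (ii) covers every separable potential $\sum_\alpha\theta_\alpha(x_\alpha)$, with one pair $(\C,K)$ for all of them.
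This includes the $p$-replicator dynamics, for which $\theta_\alpha''(s)=s^{-p}$ and $h$ is unbounded when $p\geq2$.
It also covers additional convex terms in the total shares of groups of strategies, which may overlap.
\end{example}

\begin{example}[Self-concordant barriers]
If $h$ is a $\nu$-self-concordant barrier for $\X$, the unit ball $E_x\subset Z$ of $\hess h(x)$ satisfies
\[
E_x\subseteq(\X-x)\cap(x-\X)\subseteq(\nu+2\sqrt\nu)E_x
\]
\citep[Theorems 4.1.5 and 4.2.5]{Nes04}.
The middle set does not depend on $h$, so the Hessians of any two such barriers are comparable.
One of these barriers is $-\sum_\alpha\log x_\alpha$.
By cases (ii) and (v), all of them are quasi-polyhedral.
\end{example}

\begin{example}[Pairwise switches]
\label{ex:pairwise}
Suppose that $h$ is steep and that raising the payoff of one strategy never raises the growth rate of another, so that $M_{\alpha\beta}(x)\leq0$ for $\alpha\neq\beta$.
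Then
\[
\dot x_\alpha=\sum_{\beta\neq\alpha}|M_{\alpha\beta}(x)|\,\bigl(v_\alpha(x)-v_\beta(x)\bigr),
\]
so agents switch between pairs of strategies at rates proportional to payoff differences.
Case (iii) applies with $\mathcal R=\{e_\alpha-e_\beta:\alpha<\beta\}$, again with one pair $(\C,K)$ for all such dynamics.

This class includes reinforcement learning in which each agent picks the strategy with the highest cumulative payoff plus a random shock.
Indeed, if the shock vector has a positive density and the choice probabilities are $C^1$, then the choice map is $(\nabla h)^{-1}$ for a steep potential $h$, and its derivative has negative off-diagonal entries \citep[Theorem 2.1 and its proof]{HS02}.
For heavy-tailed shocks, $h$ can be unbounded.
\end{example}

\section{Stability and global convergence}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Let $h$ be a quasi-polyhedral potential, and let $S$ be an evolutionarily stable polytope, for instance a single ESS.
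\begin{enumerate}
\item[(i)] For every sufficiently small $\varepsilon>0$ there is a $\delta>0$ such that each interior solution starting within distance $\delta$ of $S$ stays within distance $\varepsilon$ of $S$ and converges to $S$.
The number $\delta$ depends on $h$ only through the pair $(\C,K)$ that Definition~\ref{def:qp} assigns to $\varepsilon/2$.
\item[(ii)] If $S$ is globally evolutionarily stable, every interior solution converges to $S$.
In particular, in a strictly contractive game, every interior solution converges to the Nash equilibrium.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:qp}, a single $\delta$ works for all separable potentials and all the dynamics of Example~\ref{ex:pairwise}.
The polyhedral structure enters the proof through the following lemma.

\begin{lemma}
\label{lem:fan}
Given $\C$ and $S$, there are a finite set $\E\subset Z$ of unit vectors and a constant $L\geq1$ with the following property.
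For every $\C$-polytope $P$ and every $W\in Z$, we can write $W=\sum_{u\in\E}\lambda_uu$ with $0\leq\lambda_u\leq L\norm{W}$ and
\[
\sigma_P(W)=\sum_{u\in\E}\lambda_u\sigma_P(u),\qquad
\sigma_S(W)=\sum_{u\in\E}\lambda_u\sigma_S(u).
\]
\end{lemma}

\begin{proof}
A normal cone in $Z$ of a $\C$-polytope is generated by the projections of some of the vectors $c\in\C$ and $-e_\alpha$.
Hence only finitely many cones arise by intersecting a normal cone of some $\C$-polytope with a normal cone of $S$, and each is polyhedral.
Let $\E$ consist of finitely many unit generators for each of them.

Given $P$ and $W$, take the normal cones at maximizers of $\ip{W}{\cdot}$ on $P$ and on $S$.
Their intersection contains $W$, and both support functions are linear on it.
By Carath\'eodory's theorem, $W$ is a nonnegative combination of linearly independent generators of this cone.
Since $\E$ has finitely many linearly independent subsets, the coefficients are at most $L\norm W$ for some fixed $L$.
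\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $d(x)=\dist(x,S)$.
Let $\varepsilon\leq1$ be so small that $\{d\leq\varepsilon\}\subseteq U$ and $d$ takes the value $\varepsilon$ on $\X$.
For $0<\eta\leq\varepsilon$, put
\[
m(\eta)=\min\{\ip{v(x)}{p-x}:p\in S,\ \eta\leq d(x)\leq\varepsilon\}.
\]
This function is nondecreasing, and $0<m(\eta)\leq V\eta$.

Take $(\C,K)$ as in the statement and $(\E,L)$ from Lemma~\ref{lem:fan}, and let $N=|\E|$.
Set $\eta_{N+1}=\varepsilon$ and, writing $m_j=m(\eta_j)$, define
\begin{equation}
\label{eq:scales}
\eta_j=\frac{m_{j+1}^2}{4KLN^2V^2},\qquad j=N,\dots,0.
\end{equation}
Then $0<\eta_j\leq\eta_{j+1}/4$.
We show that $\delta=\eta_0$ works.

\smallskip
\emph{Step 1: last passage times.}
Suppose that an interior solution has $d(x(0))\leq\delta$ and first reaches $d=\varepsilon$ at time $T$.
Let $b=x(T)$.
For $0\leq j\leq N$, let $s_j$ be the last time before $T$ at which $d=\eta_j$.
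Then $s_0<\dots<s_N<T$, and $\eta_j\leq d\leq\varepsilon$ on $[s_j,T]$.
Put
\[
x_j=x(s_j),\qquad
\tau_j=T-s_j,\qquad
W_j=\nabla h(x_j)-\nabla h(b)=-\int_{s_j}^Tv(x(t))\,dt.
\]
Clearly $\norm{W_j}\leq V\tau_j$, and \eqref{eq:identity} gives
\begin{equation}
\label{eq:Dbound}
D(x_j,b)=\int_{s_j}^T\ip{v(x(t))}{x(t)-x_j}\,dt\leq2V\tau_j.
\end{equation}
It follows that, for every $p\in S$,
\[
\ip{W_j}{x_j-p}=D(x_j,b)+\int_{s_j}^T\ip{v(x(t))}{p-x(t)}\,dt.
\]
The last integrand is positive, and it is at least $m_k$ on $[s_k,T]$.
Therefore the number $R_j=\ip{W_j}{x_j}-\sigma_S(W_j)$ satisfies
\begin{equation}
\label{eq:R}
R_j\geq D(x_j,b)\qquad\text{and}\qquad R_j\geq m_k\tau_k>0\quad\text{for }j\leq k\leq N.
\end{equation}

\smallskip
\emph{Step 2: a polytope containing the later passage points.}
Let $r_j=2VR_j/m_{j+1}$, and note that $r_j\geq R_j$.
By \eqref{eq:Dbound} and \eqref{eq:R}, the ball $\B(b,r_j)$ contains $x_j,\dots,x_N$.
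Its diameter is at least $\norm{b-x_j}\geq\varepsilon/2$, so \eqref{eq:QP} supplies a $\C$-polytope $P_j$ for it.

The gradient of the convex function $D(\cdot,b)$ at $x_j$ is $W_j$.
Hence, for $a\in P_j\cap\Xo$,
\[
\ip{W_j}{a-x_j}\leq D(a,b)-D(x_j,b)\leq Kr_j.
\]
The set $P_j\cap\Xo$ is dense in $P_j$, because $P_j$ is convex and contains $b\in\Xo$.
Thus $\sigma_{P_j}(W_j)-\ip{W_j}{x_j}\leq Kr_j$.

\smallskip
\emph{Step 3: one direction for each scale.}
For $u\in\E$, let $\Delta_u(x)=\ip{u}{x}-\sigma_S(u)$.
This measures how far $x$ lies beyond $S$ in direction $u$, and $\Delta_u(x)\leq d(x)$.
Applying Lemma~\ref{lem:fan} to $P_j$ and $W_j$, we obtain
\begin{equation}
\label{eq:sums}
\sum_u\lambda_u\Delta_u(x_j)=R_j,\qquad
\sum_u\lambda_u\bigl(\sigma_{P_j}(u)-\ip{u}{x_j}\bigr)\leq Kr_j.
\end{equation}
Choose $u_j\in\E$ whose term in the first sum is at least $R_j/N$, and call its coefficient $\lambda$.
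Then $R_j/(N\eta_j)\leq\lambda\leq LV\tau_j$.
The upper bound on $\lambda$ and \eqref{eq:R} give
\begin{equation}
\label{eq:large}
\Delta_{u_j}(x_j)\geq\frac{R_j}{NLV\tau_j}\geq\frac{m_j}{NLV}.
\end{equation}

Every term of the second sum in \eqref{eq:sums} is nonnegative, since $x_j\in P_j$.
For $j<k\leq N$ we also have $x_k\in P_j$, so $\ip{u_j}{x_k-x_j}\leq Kr_j/\lambda$.
The lower bound on $\lambda$ and \eqref{eq:scales} then give
\begin{equation}
\label{eq:small}
\Delta_{u_j}(x_k)
\leq\eta_j\Bigl(1+\frac{2KNV}{m_{j+1}}\Bigr)
\leq\frac{3KNV\eta_j}{m_{j+1}}
=\frac{3m_{j+1}}{4NLV}
<\frac{m_k}{NLV}.
\end{equation}
Comparing \eqref{eq:small} with \eqref{eq:large} at index $k$ shows that $u_j\neq u_k$.
So $u_0,\dots,u_N$ are $N+1$ distinct elements of $\E$, which is impossible.
Hence the solution never reaches $d=\varepsilon$.

\smallskip
\emph{Step 4: convergence.}
Consider an interior solution that stays in $\{d\leq\varepsilon\}$.
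Lemma~\ref{lem:return}, applied to the sets $\{\eta\leq d\leq\varepsilon\}$, shows that $\liminf_{t\to\infty}d(x(t))=0$.
In case (ii), the sets $\{d\geq\eta\}$ give the same conclusion for every interior solution.
Steps 1--3 apply from any starting time and with arbitrarily small $\varepsilon$, so $d(x(t))\to0$.
\end{proof}

When the metric is extendable, the theorem carries over to the closed simplex.

\begin{corollary}
\label{cor:closed}
Let $g=\hess h$ be minimal-rank extendable, and let the restriction of $h$ to $\Xo$ be quasi-polyhedral.
Then every evolutionarily stable polytope $S$ is asymptotically stable under \eqref{eq:extended}.
If $S$ is globally evolutionarily stable, its basin is $\{x\in\X:\supp(x)\supseteq\supp(p)\text{ for some }p\in S\}$.
\end{corollary}

\begin{proof}
Solutions depend continuously on their initial conditions, so Lyapunov stability passes from $\Xo$ to $\X$.
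Closed faces that miss $S$ are invariant and lie at a positive distance from $S$.

On the relative interior of a face that meets $S$, the dynamics are Hessian by Lemma~\ref{lem:faces} in Appendix~\ref{app:faces}.
We may thus apply Lemma~\ref{lem:return} within that face, with $p$ a point of $S$ in the face.
As in Step~4, solutions that stay near $S$ have $\liminf d(x(t))=0$, and in the global case all solutions do.
Lyapunov stability then gives convergence.
\end{proof}

By Examples~\ref{ex:contractive} and~\ref{ex:finite}, the stability and convergence results quoted in Section~\ref{sec:antecedents} are special cases of Corollary~\ref{cor:closed}.

\section{Instability and nonconvergence}
\label{sec:limits}

With two strategies, Bregman balls are intervals, so every potential is quasi-polyhedral.
We now show that stability can fail with three strategies and convergence with four.

\subsection{Three strategies}
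\label{sec:three}

\begin{theorem}
\label{thm:unstable}
Let $n=3$ and $\rho=x_1^3/x_2^2$, and put
\[
h(x)=\rho-\log(1+\rho)-\sum_{\alpha=1}^3\log x_\alpha,
\qquad
v(x)=(-x_2-x_1^{13},\ x_1-x_2^{13},\ 0).
\]
Then $h$ is steep, $g=\hess h$ is minimal-rank extendable, and $v$ is strictly contractive.
The Nash equilibrium $e_3$ is not Lyapunov stable under \eqref{eq:extended}.
\end{theorem}

\begin{proof}
The linear part of $v$ is skew-symmetric and $s\mapsto s^{13}$ is strictly increasing, so $v$ is strictly contractive.
Since $v(e_3)=0$, its equilibrium is $e_3$.

\emph{The metric.}
Let $q=x_1^3+x_2^2$ and $\varphi=\rho/(1+\rho)=x_1^3/q$.
The matrix $g$ is block diagonal, with $g_{33}=x_3^{-2}$ and $g_{\alpha\beta}=A_{\alpha\beta}/(x_\alpha x_\beta)$ for $\alpha,\beta\leq2$, where
\[
A=I+\varphi^2\begin{pmatrix}9&-6\\-6&4\end{pmatrix}
+6\rho\varphi\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\succeq I.
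\]
Thus $g$ is positive definite, and $h$ is steep because it tends to infinity at the boundary.

The entries of $A^{-1}$ are bounded rational functions of $\varphi\in(0,1)$, so they are smooth on $[0,1]$.
At $\varphi=0$ we have $A^{-1}=I$, and at $\varphi=1$ all four entries equal $1/3$.
Hence the entries $x_\alpha x_\beta(A^{-1})_{\alpha\beta}$ of $g^{-1}$ extend continuously to the closed orthant, the extension is smooth where $q>0$, and it has the required image.
As $q\to0$, we have $x_\alpha x_\beta=O(q^{2/3})$ and $\norm{\nabla\varphi}=O(q^{-1/2})$.
The derivatives of these entries therefore tend to zero, and the extension is $C^1$.

\emph{The dynamics.}
Let $\hat x=(x_1,x_2)^{\top}$ and $\gamma=(\dot x_1/x_1,\dot x_2/x_2)^{\top}$.
Multiplying the equation $\frac{d}{dt}(\partial_\alpha h-\partial_3h)=v_\alpha-v_3$ by $x_\alpha$ gives
\begin{equation}
\label{eq:rates}
\bigl(A+x_3^{-2}\hat x\hat x^{\top}\bigr)\gamma
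=\begin{pmatrix}-x_1x_2-x_1^{14}\\ x_1x_2-x_2^{14}\end{pmatrix}.
\end{equation}
Consider the region $x_1^5\leq x_2\leq x_1^3$ as $x_1\to0$.
There $\rho\to\infty$ uniformly, and the quantity $\ell=x_1x_2/(6\rho)$ is at least $x_1^{13}/6$.
Replace the first row of \eqref{eq:rates} by the sum of both rows, and divide the second row by $6\rho$.
This yields, uniformly in the region,
\[
\left[\begin{pmatrix}4&-1\\-1&1\end{pmatrix}+o(1)\right]\gamma
=\ell\left[\begin{pmatrix}0\\1\end{pmatrix}+o(1)\right],
\quad\text{so}\quad
\gamma=\frac{\ell}{3}\left[\begin{pmatrix}1\\4\end{pmatrix}+o(1)\right].
\]
For some $\varepsilon>0$ we thus have $0<3\gamma_1<\gamma_2<5\gamma_1$ throughout the set
\[
\mathcal W=\{x\in\Xo:x_1\leq\varepsilon,\ x_1^5\leq x_2\leq x_1^3\}.
\]
In backward time, $x_1$ and $x_2/x_1^3$ strictly decrease on $\mathcal W$, while $x_2/x_1^5$ strictly increases.
So backward solutions remain in $\mathcal W$.
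They converge to $e_3$, because $\dot x_1$ is bounded away from zero on each compact set $\mathcal W\cap\{x_1\geq\eta\}$.
Hence there are solutions that start arbitrarily close to $e_3$ and reach $x_1=\varepsilon$.
\end{proof}

The solutions that escape in this example eventually come back to stay.

\begin{proposition}
\label{prop:three}
If $n=3$ and $h$ is any steep potential, a global ESS $\eq$ attracts every interior solution.
\end{proposition}

\begin{proof}
Let $y=\nabla h(x)$ and $G(x)=\ip{y}{x-\eq}-h(x)$, so that $\dot G=\ip{v(x)}{x-\eq}\leq0$.
By LaSalle's principle, the only possible $\omega$-limit point in $\Xo$ is $\eq$.

Suppose that $x(t_k)\to\bar x\notin\Xo$.
Then $\norm{y(t_k)}\to\infty$, and we may assume that $y(t_k)/\norm{y(t_k)}\to\nu$.
For $a\in\Xo$, convexity gives
\[
\ip{y}{a-\eq}\leq h(a)+G(x(0))\qquad\text{and}\qquad\ip{y-\nabla h(a)}{x-a}\geq0
\]
along the solution.
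Dividing by $\norm y$, we see that both $\eq$ and $\bar x$ maximize $\ip{\nu}{\cdot}$ on $\X$, so they lie on a common edge.
The $\omega$-limit set is therefore contained in a union of at most two segments that issue from $\eq$ and meet only there.
By Lemma~\ref{lem:return}, it contains $\eq$.

If it contains another point, then for some $\eta>0$ the solution crosses the annulus $\eta\leq\norm{x-\eq}\leq2\eta$ outward during intervals $[s_k,s_k']$ with $s_k\to\infty$.
Along a subsequence, these arcs approach a segment $\eq+[\eta,2\eta]e$, where $e$ is a unit vector, and $x(s_k')-x(s_k)\to\eta e$.
By \eqref{eq:ES}, $\ip{v}{e}<0$ on this segment.
For large $k$ we obtain
\[
\ip{y(s_k')-y(s_k)}{x(s_k')-x(s_k)}=\int_{s_k}^{s_k'}\ip{v(x(t))}{x(s_k')-x(s_k)}\,dt<0,
\]
which contradicts the convexity of $h$.
\end{proof}

\subsection{Four strategies}

For $n=4$, we use the affine coordinates $\xi=(x_1-x_3,\,x_2-x_3)$ and $z=x_4$.
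Let $F(\xi)=(-\xi_2,\xi_1)-\norm{\xi}^2\xi$, and consider the game
\begin{equation}
\label{eq:game}
v(x)=\bigl(F_1(\xi),\ F_2(\xi),\ -F_1(\xi)-F_2(\xi),\ -1-z\bigr).
\end{equation}
This is Rock-Paper-Scissors with a cubic damping term and a strictly dominated fourth strategy.
Since
\[
\ip{v(x)}{x'-x''}=\ip{F(\xi)}{\xi'-\xi''}-(1+z)(z'-z''),
\]
the game is strictly contractive, with equilibrium $\eq=(\frac13,\frac13,\frac13,0)$.

\begin{theorem}
\label{thm:nonconv}
There is a steep, strongly convex, real-analytic potential for which no interior solution of \eqref{eq:HD} converges in the game \eqref{eq:game}.
\end{theorem}

We build the potential from a population of mixed-strategy types, a device going back to \citet{Hin80} and \citet{Aki82}.
For a nonzero finite measure $w$ on $\X$, consider the system
\begin{equation}
\label{eq:types}
\dot y=v(x),\qquad
x=Q_w(y):=\frac{\int a\,e^{\ip{y}{a}}\,dw(a)}{\int e^{\ip{y}{a}}\,dw(a)},\qquad y\in Z.
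\end{equation}
We need two facts about it.

First, the derivative of $Q_w$ is a covariance matrix of norm at most $1$, and $Q_{w'}\to Q_w$ locally uniformly as $w'\to w$ in total variation.
By Gr\"onwall's inequality, solutions depend continuously on $w$, uniformly for bounded $t$ and bounded $y(0)$.

Second, if $w$ has support $\X$, then $Q_w$ is an analytic diffeomorphism from $Z$ onto $\Xo$; this is the mean value parametrization of an exponential family \citep[Theorem 3.6]{Bro86}.
Its inverse is the gradient of the convex conjugate $h$ of $y\mapsto\log\int e^{\ip{y}{a}}\,dw(a)$.
So $h$ is a steep, strongly convex, analytic potential, and \eqref{eq:types} describes exactly its interior solutions.

Call states $p_0,\dots,p_N$ an \emph{invasion sequence} if
\begin{align}
\ip{v(p_j)}{p_k-p_j}&>0&&\text{for }0\leq j<k\leq N,\label{eq:I1}\\
\ip{v(x)}{p_{j+1}-p_j}&>0&&\text{for }0\leq j<N\text{ and }x\in[p_j,p_{j+1}].\label{eq:I2}
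\end{align}
The next lemma, proved in Appendix~\ref{app:invasion}, shows that very rare types can lead the population along such a sequence.

\begin{lemma}
\label{lem:invasion}
Let $p_0,\dots,p_N$ be an invasion sequence in a contractive game.
Let $w$ have finite support $\mathcal P\ni p_0$, and suppose that $\ip{v(p_0)}{a-p_0}<0$ for all $a\in\mathcal P\setminus\{p_0\}$.
Then there are $c_1,\dots,c_N,\bar s>0$ such that the solutions of \eqref{eq:types} for the measure
\[
w_\Lambda=w+\sum_{k=1}^Ne^{-\Lambda c_k}\delta_{p_k}
\]
satisfy $x(\Lambda\bar s)\to p_N$ as $\Lambda\to\infty$, uniformly for $y(0)$ in bounded sets.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:nonconv}]
\emph{Step 1: invasion sequences that lead away from $\eq$.}
Fix $z_0\in(0,\frac12)$.
Let $r_j=2^{j-N-7}$ and $\zeta_j=(r_j,r_j^2)$.
In the coordinates $(\xi,z)$, define the interior states
\[
p_0=(0,z_0),\qquad p_j=(\zeta_j,z_0/2)\quad(1\leq j\leq N).
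\]
We claim that they form an invasion sequence when $N$ is large.

For $j=0$, the left side of \eqref{eq:I1} is $(1+z_0)z_0/2$.
That of \eqref{eq:I2} is at least $z_0/2-\norm{\zeta_1}^4$, which is positive for large $N$.

For $1\leq j<k$, both conditions concern $\ip{F(\xi)}{\zeta_k-\zeta_j}$ at points $\xi\in[\zeta_j,\zeta_k]$ with $\norm\xi\leq4r_j$.
The linear part of $F$ contributes $r_jr_k(r_k-r_j)\geq r_j^2r_k$.
The cubic part has absolute value at most $(4r_j)^3\cdot2r_k=128r_j^3r_k$.
Since $r_j\leq2^{-8}$, the sum is positive, which proves the claim.

Note that $p_N$ has $\xi_1=2^{-7}$, however small $z_0$ is.

\smallskip
\emph{Step 2: repeated invasions.}
Let $a_1,a_2,\dots$ be dense in $\Xo$.
We construct finitely supported measures $w_0\leq w_1\leq\cdots$ on $\Xo$ and times $t_i\geq i$.
The measure $w_m$ will charge $a_m$, the increment $w_m-w_{m-1}$ will have mass at most $2^{-m}$, and for each $1\leq i\leq m$ the system \eqref{eq:types} for $w_m$ will satisfy
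\begin{equation}
\label{eq:excursion}
\xi_1(t_i)>2^{-8}\qquad\text{whenever }\norm{y(0)}\leq i.
\end{equation}

Let $w_0$ be a point mass in $\Xo$, and suppose that $w_{m-1}$ is given.
By compactness and continuous dependence, \eqref{eq:excursion} persists for $i<m$ if we add a measure of sufficiently small mass.
Add a small atom at $a_m$.
Then add a small atom at $p_0=(0,z_0)$, where $z_0\in(0,\frac12)$ is below the $z$-coordinate of every other atom.
Each other atom $a$ then has
\[
\ip{v(p_0)}{a-p_0}=-(1+z_0)(z(a)-z_0)<0.
\]
Apply Lemma~\ref{lem:invasion} to the sequence from Step~1.
For large $\Lambda$, the resulting measure $w_m$ and the time $t_m=\Lambda\bar s$ have all the required properties.

The measures $w_m$ converge in total variation to a finite measure with support $\X$.
For its potential, every interior solution satisfies $\xi_1(t_i)\geq2^{-8}$ for all large $i$.
By Lemma~\ref{lem:return}, every interior solution also accumulates at $\eq$, where $\xi_1=0$.
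So none of them converges.
\end{proof}

\begin{remark}
We do not claim that the metric in Theorem~\ref{thm:nonconv} is extendable, and we leave open whether convergence can fail for an extendable Hessian metric in a strictly contractive game.
Nor do we claim that \eqref{eq:QP} is necessary for the conclusions of Theorem~\ref{thm:main} to hold for a given potential.
\end{remark}

\appendix

\section{Dynamics on the faces of the simplex}
\label{app:faces}

An unbounded potential cannot be restricted to a face, so Corollary~\ref{cor:closed} needs the following fact.

\begin{lemma}
\label{lem:faces}
If $g=\hess h$ is minimal-rank extendable, then on the relative interior of each face of $\X$, the system \eqref{eq:extended} has the form \eqref{eq:HD} for some potential on that face.
\end{lemma}

\begin{proof}
On the positive orthant, differentiating $g^\sharp=g^{-1}$ gives
\begin{equation}
\label{eq:tensor}
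\sum_\kappa g^\sharp_{\alpha\kappa}\,\partial_\kappa g^\sharp_{\beta\gamma}
=-\sum_{\kappa,\lambda,\mu}g^\sharp_{\alpha\kappa}g^\sharp_{\beta\lambda}g^\sharp_{\gamma\mu}\,\partial_\kappa g_{\lambda\mu}.
\end{equation}
Since $g$ is a Hessian, the right side is symmetric in $(\alpha,\beta,\gamma)$.
By continuity, the left side is symmetric on the closed orthant.

On the set of points with support $I$, the matrix $g^\sharp$ vanishes outside its $I\times I$ block, and this block is positive definite.
Call its inverse $g_I$.
Identity \eqref{eq:tensor} holds for $g_I$ with all indices in $I$, so $\partial_\kappa(g_I)_{\lambda\mu}$ is symmetric in its three indices.
Applying Poincar\'e's lemma twice on this convex set gives $g_I=\hess h_I$ for some function $h_I$.
Multiplying \eqref{eq:extended} by $g_I$ then yields \eqref{eq:HD} for the restriction of $h_I$ to the face.
\end{proof}

\section{Proof of Lemma~\ref{lem:invasion}}
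\label{app:invasion}

We rescale time and pass to a piecewise linear limit.
Limits of this kind are familiar from the study of heteroclinic cycles of the replicator dynamics \citep{GH95}.

\smallskip
\emph{Step 1: the limit path.}
By \eqref{eq:I1}, the states $p_1,\dots,p_N$ are distinct and lie outside $\mathcal P$.
For small $\theta>0$, put $s_0=0$ and $s_{j+1}=s_j+\theta^j$.
Define a continuous path $Y$ on $[0,s_{N+1}]$ by $Y(0)=0$ and $\dot Y=v(p_j)$ on $(s_j,s_{j+1})$.

Give each $a\in\mathcal P$ the \emph{score} $\ip{y}{a}$ at $y$.
For $k\geq1$, give $p_k$ the score $\ip{y}{p_k}-c_k$, where $c_k$ is chosen recursively so that $p_k$ and $p_{k-1}$ tie at $Y(s_k)$.
Call the atoms with the highest score the \emph{leaders}.

For $s\in[s_j,s_{j+1}]$, let $\Gamma_a(s)$ be the score of $a$ minus that of $p_j$ at $Y(s)$.
This function is continuous, with slope $\ip{v(p_j)}{a-p_j}$ on $(s_j,s_{j+1})$.
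For $a=p_k$ it vanishes on $[s_k,s_{k+1}]$.
By \eqref{eq:I1} it is strictly increasing, hence negative, before $s_k$; in particular, $c_k>0$ for $k\geq1$.
If $k<N$, then by \eqref{eq:I2} it falls by a fixed positive multiple of $\theta^{k+1}$ on $[s_{k+1},s_{k+2}]$, and afterwards it changes by $O(\theta^{k+2})$.
For $a\in\mathcal P\setminus\{p_0\}$, it starts at zero, falls by a fixed amount on $[0,s_1]$, and afterwards changes by $O(\theta)$.

We can therefore fix $\theta$ so that the set of leaders at $Y(s)$ is
\[
\mathcal P\ \text{ at }s=0,\qquad
\{p_j\}\ \text{ on }(s_j,s_{j+1}),\qquad
\{p_{j-1},p_j\}\ \text{ at }s=s_j\ \ (1\leq j\leq N).
\]

\smallskip
\emph{Step 2: convergence to the limit path.}
Take any sequence $\Lambda\to\infty$ and solutions $(y_\Lambda,x_\Lambda)$ with $y_\Lambda(0)$ bounded.
The functions $Y_\Lambda(s)=y_\Lambda(\Lambda s)/\Lambda$ are $V$-Lipschitz.
Along a subsequence, they converge uniformly on $[0,s_{N+1}]$ to some $\tilde Y$ with $\tilde Y(0)=0$.

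The state $x_\Lambda(\Lambda s)$ is an average of the atoms.
The share of each atom is proportional to a fixed positive constant times $\exp(\Lambda\cdot\text{score})$, with the score evaluated at $Y_\Lambda(s)$.
This has the following consequence:
\begin{itemize}
\item[$(\ast)$] For each $s$, there is a $c>0$ such that the atoms that are not leaders at $\tilde Y(s)$ have total share $O(e^{-c\Lambda})$, uniformly on a neighborhood of $s$.
\end{itemize}
In particular, $\tilde Y$ has velocity $v(p_j)$ wherever $p_j$ is its only leader.

Let $s$ be the largest time up to which $\tilde Y=Y$, and suppose that $s<s_{N+1}$.
By the last observation, $s$ must be one of the $s_j$.

Suppose that $s=s_j$ with $j\geq1$.
By $(\ast)$, at rescaled times near $s$ the states $x_\Lambda$ approach the segment $[p_{j-1},p_j]$.
By \eqref{eq:I2}, $\ip{\tilde Y}{p_j-p_{j-1}}$ is then strictly increasing near $s$.
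So $p_j$ is the only leader just after $s$, and $\tilde Y=Y$ there, a contradiction.

Suppose instead that $s=0$, and let $\pi(t)$ be the share of $p_0$.
Contractivity, the hypothesis on $\mathcal P$, and $(\ast)$ give constants $s',\kappa>0$ such that
\[
\frac{d}{dt}\log\pi
=\ip{v(x_\Lambda)}{p_0-x_\Lambda}
\geq\ip{v(p_0)}{p_0-x_\Lambda}
\geq\kappa(1-\pi)-O(e^{-c\Lambda})
\]
on $[0,\Lambda s']$.
Since $\pi\leq1$ and $\pi(0)$ is bounded away from zero, we get $\int_0^{\Lambda s'}(1-\pi)\,dt=O(1)$.
As $v$ is Lipschitz, $y_\Lambda(t)=tv(p_0)+O(1)$ on this interval.
So $\tilde Y=Y$ near $0$, again a contradiction.

Thus $\tilde Y=Y$ on $[0,s_{N+1}]$.
Fix $\bar s\in(s_N,s_{N+1})$.
By $(\ast)$, $x_\Lambda(\Lambda\bar s)\to p_N$ along the subsequence.
The original sequence was arbitrary, so the convergence holds uniformly for $y(0)$ in bounded sets.
\qed

\begin{thebibliography}{99}

\bibitem[Akin(1982)]{Aki82}
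Akin, E. (1982). Exponential families and game dynamics. \emph{Canadian Journal of Mathematics}, 34:374--405.

\bibitem[Alvarez et~al.(2004)]{ABB04}
Alvarez, F., Bolte, J., and Brahic, O. (2004). Hessian Riemannian gradient flows in convex programming. \emph{SIAM Journal on Control and Optimization}, 43:477--501.

\bibitem[Bolte and Pauwels(2022)]{BP22}
Bolte, J. and Pauwels, E. (2022). Curiosities and counterexamples in smooth convex optimization. \emph{Mathematical Programming}, 195:553--603.

\bibitem[Brown(1986)]{Bro86}
Brown, L.~D. (1986). \emph{Fundamentals of Statistical Exponential Families}. Institute of Mathematical Statistics.

\bibitem[De~Marchi et~al.(2026)]{DMT26}
De~Marchi, A., Malitsky, Y., and Taylor, A.~B. (2026). Mirror descent algorithms with logarithmic barriers. arXiv:2608.22834.

\bibitem[Gaunersdorfer and Hofbauer(1995)]{GH95}
Gaunersdorfer, A. and Hofbauer, J. (1995). Fictitious play, Shapley polygons, and the replicator equation. \emph{Games and Economic Behavior}, 11:279--303.

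\bibitem[Harper(2011)]{Har11}
Harper, M. (2011). Escort evolutionary game theory. \emph{Physica D}, 240:1411--1415.

\bibitem[Hines(1980)]{Hin80}
Hines, W.~G.~S. (1980). Strategy stability in complex populations. \emph{Journal of Applied Probability}, 17:600--610.

\bibitem[Hofbauer and Sandholm(2002)]{HS02}
Hofbauer, J. and Sandholm, W.~H. (2002). On the global convergence of stochastic fictitious play. \emph{Econometrica}, 70:2265--2294.

\bibitem[Hofbauer et~al.(1979)]{HSS79}
Hofbauer, J., Schuster, P., and Sigmund, K. (1979). A note on evolutionary stable strategies and game dynamics. \emph{Journal of Theoretical Biology}, 81:609--612.

\bibitem[Hofbauer and Sigmund(1990)]{HS90}
Hofbauer, J. and Sigmund, K. (1990). Adaptive dynamics and evolutionary stability. \emph{Applied Mathematics Letters}, 3(4):75--79.

\bibitem[Li and Wei(2026)]{LW26}
Li, W. and Wei, K. (2026). Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853.

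\bibitem[Mertikopoulos and Sandholm(2018)]{MS18}
Mertikopoulos, P. and Sandholm, W.~H. (2018). Riemannian game dynamics. \emph{Journal of Economic Theory}, 177:315--364. arXiv:1603.09173.

\bibitem[Mertikopoulos and Zhou(2019)]{MZ19}
Mertikopoulos, P. and Zhou, Z. (2019). Learning in games with continuous action sets and unknown payoff functions. \emph{Mathematical Programming}, 173:465--507.

\bibitem[Nesterov(2004)]{Nes04}
Nesterov, Y. (2004). \emph{Introductory Lectures on Convex Optimization}. Kluwer.

\bibitem[Pauwels(2023)]{Pau23}
Pauwels, E. (2023). On the nature of Bregman functions. arXiv:2302.02689.

\bibitem[Rockafellar(1970)]{Roc70}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Thomas(1985)]{Tho85}
Thomas, B. (1985). On evolutionarily stable sets. \emph{Journal of Mathematical Biology}, 22:105--115.

\end{thebibliography}

\end{document}
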